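\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mC}{\mathbf C}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf Compressive sensing with narrow un-trained neural networks:\\ A constant number of channels suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An un-trained convolutional generator, fitted to random measurements by gradient descent without early stopping, reconstructs natural images well. Existing proofs of this fact need more channels than there are measurements, which is far more than is used in practice. We show for the two-layer ReLU deep decoder that the number of channels need not grow with the number of measurements or of pixels. It only has to exceed the peak-to-average power ratio of the signal times a constant determined by the convolution kernel. Gradient descent then converges to a point near the smoothest signal consistent with the measurements. Its squared error obeys the bound of Heckel and Soltanolkotabi divided by the number of measurements, and without their additive term. We also show that the linear dependence on the peak-to-average ratio is necessary for finding the smoothest signal. At constant width the Jacobian of the generator is far from its infinite-width limit in operator norm, so the proof has to do without the usual linearization argument.
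\end{abstract}

\section{Introduction}

Convolutional networks can serve as image priors without having seen any training data. The deep image prior~\cite{UVL} and the deep decoder~\cite{HH} reconstruct an image by fitting randomly initialized weights to the measurements of that one image. In compressive sensing the fit can even be run to convergence, although the network is able to represent every image that agrees with the measurements.

Heckel and Soltanolkotabi~\cite{HS} explained this for a two-layer generator: if the generator is wide enough, then gradient descent selects a smooth solution. Their theorem asks for a number of channels that is a large multiple of the number of measurements. To our knowledge, all later guarantees for gradient descent on such generators also need a width at least linear in the size of the problem. Yet images with hundreds of thousands of pixels are routinely reconstructed with a few hundred channels, and the survey~\cite{Survey} names the analysis of un-trained networks of lower width as an open direction.

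In this paper we prove that a generator with a fixed kernel and a fixed number of channels works for images of every size.

\subsection{Compressive sensing with un-trained generators}

We are given $y=Ax^*\in\R^m$, where $x^*\in\R^n$ is an unknown non-zero signal and $A$ has iid $\mathcal N(0,1/m)$ entries. Throughout, $12\le m\le n/2$. Let $G$ be a two-layer convolutional generator with $k$ channels and weights $\mC$. We run gradient descent from an iid Gaussian initialization on
\begin{equation}\label{eq:loss}
\mathcal L(\mC)=\tfrac12\norm{AG(\mC)-y}_2^2
\end{equation}
and return $G(\mC_\infty)$. The convolution kernel determines weights $\sigma_1\ge\dots\ge\sigma_n$ attached to the trigonometric basis vectors $\psi_1,\dots,\psi_n$, and a condition number $\kappa$; see Section~\ref{sec:gen}. Write
\[
\norm{x}_{\Sigma^{-1}}^2=\sum_{i=1}^n\frac{\langle\psi_i,x\rangle^2}{\sigma_i^2},
\]
which is small for smooth signals. The main result of~\cite{HS} (Theorems 2 and 3 there) states that $k\gtrsim\kappa^{26}m/\xi^8$ channels guarantee
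\begin{equation}\label{eq:old}
\norm{G(\mC_\infty)-x^*}_2^2\le C\norm{x^*}_{\Sigma^{-1}}^2\sum_{i>2m/3}\sigma_i^2+\xi^2\norm{x^*}_2^2 .
\end{equation}
Two problems arise if the kernel and the ratio $m/n$ are fixed and the image grows. The width grows linearly with $n$. Moreover, the first term in~\eqref{eq:old} is at least of order $(n/\kappa)\norm{x^*}_2^2$, so the bound eventually exceeds the error of the zero estimate.

\subsection{Contributions}

We resolve both problems. The only property of the signal that enters our width is its peak-to-average power ratio
\[
\mu=\frac{n\norm{x^*}_\infty^2}{\norm{x^*}_2^2}\in[1,n].
\]
An image with values in $[0,1]$ and mean brightness at least $1/4$ has $\mu\le16$, whatever its size.

\begin{itemize}
\item We show that $k\ge C_u\mu$ channels suffice, where $C_u$ depends only on the kernel and the failure probability, and is polynomial in the size of the kernel. There is no dependence on $m$ or $n$, not even a logarithmic one. At this width gradient descent converges, and
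\[
\norm{G(\mC_\infty)-x^*}_2^2\le C\norm{x^*}_{\Sigma^{-1}}^2\,\frac1m\sum_{i>2m/3}\sigma_i^2 .
\]
The result covers two- and three-dimensional images as well as one-dimensional signals.

\item We identify the limit. With $C_u\mu/\xi^4$ channels, up to logarithms in $1/\xi$, it lies within $\xi\norm{x^*}_2$ of the smoothest signal that fits the measurements. We give an example in which this fails for $k\le\mu$. Thus $\mu$, rather than $m$, is the quantity that governs the width.

\item Our proof allows a small constant fraction of the pixels to behave in an arbitrary non-linear way. We show that random measurements keep the problem well conditioned regardless, and that these pixels carry little of the signal.
\end{itemize}

Section~\ref{sec:gen} defines the generator and Section~\ref{sec:lin} treats the associated linear estimator. Section~\ref{sec:main} contains the main results. Related work and a proof sketch follow, and the complete proofs are in the appendix.

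\section{Convolutional generators}\label{sec:gen}

Signals live on the periodic grid $\mathbb Z_L^d$ with $d\in\{1,2,3\}$ and $n=L^d$ pixels. Let $U\in\R^{n\times n}$ be the convolution with a kernel $u\neq0$ supported in a cube of side $w\le L$. As in~\cite{HS}, where $d=1$, the generator is
\[
G(\mC)=\mathrm{ReLU}(U\mC)v,\qquad \mC\in\R^{n\times k}.
\]
Here $k$ is even, and the fixed vector $v$ has $k/2$ entries $1/\sqrt k$ and $k/2$ entries $-1/\sqrt k$. Gradients are computed with the usual convention $\mathrm{ReLU}'(0)=0$.

Let $\mathcal J$ be the Jacobian of $G$ at iid centered Gaussian weights. As computed in~\cite{HSden},
\begin{equation}\label{eq:Sigma}
\Sigma:=\E[\mathcal J\mathcal J^T]=\norm u_2^2\,\varphi\!\left(\frac{UU^T}{\norm u_2^2}\right),\qquad
\varphi(z)=\frac z2\Big(1-\frac{\arccos z}{\pi}\Big),
\end{equation}
with $\varphi$ applied entrywise. This matrix is a symmetric convolution, so $\Sigma=\sum_i\sigma_i^2\psi_i\psi_i^T$ with trigonometric vectors $\psi_i$. We assume $\sigma_n>0$ and set
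\[
\kappa=\frac{\norm u_1^2}{\sigma_n^2}\ge2,\qquad
\lambda_m=\frac1m\sum_{i>2m/3}\sigma_i^2 .
\]
For non-negative kernels, such as the triangular kernel of the deep decoder, $\norm u_1=\norm U$ and $\kappa$ is exactly the condition number of~\cite{HS}. In general it is larger by a factor of at most $w^d$.

We write $c,C$ for positive numerical constants and $\lesssim,\asymp$ for relations that hold up to such constants. The next proposition shows that $\kappa$ stays bounded as the image grows, and evaluates $\lambda_m$ in the standard example.

\begin{proposition}\label{prop:kernel}
Let $2w\le L$.
\begin{enumerate}
\item[(a)] Every kernel has $\sigma_n>0$ and $\kappa\lesssim w^{d+1}\sqrt{\log(2w)}$.
\item[(b)] Let $d=1$, let $w$ be odd, and let $u_j\propto(\frac{w+1}2-|j|)_+$ be the triangular kernel. If $x$ contains only frequencies $|f|\le B:=n/(4w)$, then $\norm x_{\Sigma^{-1}}^2\lambda_m\lesssim(B/m)^2\norm x_2^2$.
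\end{enumerate}
\end{proposition}

\section{Signal recovery with the associated linear generator}\label{sec:lin}

Take a linear generator $c\mapsto Jc$ with $JJ^T=\Sigma$. Gradient descent started at zero converges to the smoothest signal that fits the measurements,
\begin{equation}\label{eq:xhat}
\hat x=\arg\min\{\norm x_{\Sigma^{-1}}:Ax=y\}=\Sigma A^T(A\Sigma A^T)^{-1}y .
\end{equation}
The bound on its squared error in~\cite{HS} can be reduced by a factor $m$.

\begin{proposition}\label{prop:lin}
With probability at least $1-2e^{-cm}$, we have $\norm{\hat x-x^*}_2^2\le C\norm{x^*}_{\Sigma^{-1}}^2\lambda_m$.
\end{proposition}

This proposition is not new. Up to the index at which the tail sum starts, it is the bound of Hinrichs, Krieg, Novak, Prochno and Ullrich~\cite[Thm.~3]{HKNPU} on random sections of ellipsoids, and we repeat their argument in Appendix~\ref{app:props}. No method based on $m$ linear measurements has a worst-case error below $\sigma_{m+1}$ on the set $\{\norm x_{\Sigma^{-1}}\le1\}$. The rate is therefore optimal whenever $\lambda_m\lesssim\sigma_{m+1}^2$, for example if $\sigma_i\asymp i^{-a}$ with $a>1/2$; see~\cite{HKNPU}. Our task is to show that a narrow non-linear generator attains it.

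\section{Main results for compressive sensing with narrow generators}\label{sec:main}

For an accuracy $\xi\in(0,1]$ and a failure probability $\delta\in(0,1)$, put $q=4+\log\frac{\kappa}{\xi\delta}$. We run
\[
\mC_{t+1}=\mC_t-\eta\nabla\mathcal L(\mC_t)
\]
from a matrix $\mC_0$ with iid $\mathcal N(0,\omega^2)$ entries, where
\begin{equation}\label{eq:params}
\omega=\frac{\xi\norm y_2}{\norm u_2\sqrt{n\kappa q}},\qquad
0<\eta\le\frac{m}{n\norm u_1^2}\,e^{-C\kappa^3q/\xi^2}.
\end{equation}
This is the algorithm of~\cite[Thm.~2]{HS}: the initialization has $\omega\propto\norm y_2/\sqrt n$, the step size is a small constant, and nothing is regularized or stopped early. Let $\bar\mu=\min\{w^d\mu,\,n\}$.

\begin{theorem}\label{thm:main}
Let $x^*\neq0$ be arbitrary, and suppose that
\begin{equation}\label{eq:width}
k\ge C\,\bar\mu\,\kappa^{8+d}\log^{4+d}(\kappa/\delta).
\end{equation}
Choose $\omega$ and $\eta$ as in~\eqref{eq:params} with $\xi=\kappa^{-1/2}$. Then, with probability at least $1-\delta-Ce^{-cm}$, gradient descent converges to weights $\mC_\infty$ with zero loss, and
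\begin{equation}\label{eq:new}
\norm{G(\mC_\infty)-x^*}_2^2\le C\left(\sum_{i=1}^n\frac{\langle\psi_i,x^*\rangle^2}{\sigma_i^2}\right)\frac1m\sum_{i>2m/3}\sigma_i^2 .
\end{equation}
\end{theorem}

By Proposition~\ref{prop:kernel}(a), condition~\eqref{eq:width} holds with $\mu\cdot\mathrm{poly}(w,\log(1/\delta))$ channels for all $m$ and $n$. By Proposition~\ref{prop:kernel}(b), the triangular kernel recovers a signal of bandwidth $B=n/(4w)$ with relative error $O(B/m)$, so $O(B)$ measurements suffice. No assumption on the decay of the $\sigma_i$ is needed for this.

The theorem also improves on~\cite{HS} for signals that are not flat. Take $d=1$ and a non-negative kernel. The bound~\eqref{eq:old} can be smaller than $\norm{x^*}_2^2$ only if $n\lesssim\kappa$. In that case $\bar\mu\lesssim\kappa$ for every signal, and~\eqref{eq:width} asks for $O(\kappa^{10}\log^5(\kappa/\delta))$ channels in place of $\kappa^{26}m/\xi^8$.

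\subsection{When does gradient descent find the smoothest signal?}

Theorem~\ref{thm:main} is a consequence of the following description of the limit.

\begin{theorem}\label{thm:track}
Let $x^*\ne0$ be arbitrary, let $\omega$ and $\eta$ obey~\eqref{eq:params}, and suppose that
\[
k\ge k_0:=C_0\,\kappa^{6+d}q^{4+d}/\xi^4,
\]
where $C_0$ is a sufficiently large numerical constant. With probability at least $1-\delta-Ce^{-cm}$, the iterates converge geometrically to weights $\mC_\infty$ with zero loss, and
\begin{equation}\label{eq:track}
\norm{G(\mC_\infty)-\hat x}_2\le C\xi\Big(1+\sqrt{\bar\mu k_0/k}\Big)\norm{x^*}_2 .
\end{equation}
If $k\ge nk_0$, the same holds for every step size $\eta\le c\,\xi\kappa^{-3/2}m/(n\norm u_1^2)$.
\end{theorem}

Convergence thus holds at constant width for all signals. The same is true of accuracy if it is measured relative to the peak value, as is customary for images: for $k\ge w^dk_0$ and any $x^*\in[-1,1]^n$, the bound~\eqref{eq:track} gives $\frac1n\norm{G(\mC_\infty)-\hat x}_2^2\lesssim\xi^2$. For accuracy relative to $\norm{x^*}_2$ we need $k\ge\bar\mu k_0$. The factor $\mu$ in this condition cannot be avoided.

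\begin{theorem}\label{thm:lower}
There is a numerical constant $c_0>0$ with the following property. Let $U=I$ and $m=n/2$, and let $x^*$ be the indicator of a set of $n/\mu$ pixels. Let $\omega$ and $\eta$ obey~\eqref{eq:params} with $\xi\le c_0$. If $k_0\le k\le\mu$, then with probability at least $1-\delta-Ce^{-cm}$,
\[
\norm{G(\mC_\infty)-\hat x}_2\ge c_0\norm{x^*}_2 .
\]
\end{theorem}

Our results have three limitations. The powers of $\kappa$ are large, so they explain how the width scales but not the particular widths used in practice. The normalized step size in~\eqref{eq:params} is independent of the dimensions but exponentially small in $\kappa$, whereas the appendix of~\cite{HS} allows $\eta=m/(4n\norm U^2)$ for its much wider networks. Finally, Theorem~\ref{thm:lower} concerns the distance to $\hat x$ under the initialization~\eqref{eq:params}. We do not prove that the factor $\mu$ is needed for~\eqref{eq:new}.

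\section{Related literature}

The closest work is~\cite{HS}, whose model and question we adopt. It builds on the analysis of denoising in~\cite{HSden}. Jahn and Jin~\cite{JJ} study the same generator for ill-posed problems in which $A^TA$ and $\Sigma$ have a common eigenbasis. They obtain optimal rates without any dependence on $\sigma_n$, but they stop early and need at least $n\log n$ channels. Buskulic, Fadili and Qu\'eau~\cite{BFQ1,BFQ2} treat general losses and fully connected generators with smooth activations; for the squared loss their width is of order $n^2m$. Van Veen et al.~\cite{Veen} prove that an over-parameterized network fits the measurements. For under-parameterized generators, \cite{Heckel} and~\cite{JH} give recovery guarantees that assume a global minimizer of the loss or a projection onto the range of the network.

Comparing a network with its linearization is the method of the neural tangent kernel literature~\cite{JGH,Du,OS19,OS20}. Ji and Telgarsky~\cite{JT} reach polylogarithmic width in this framework, for classification under a margin condition. Our problem is different, since $m$ real-valued equations must be solved exactly.

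We borrow several tools. Bounding the number of activation changes by the number of small initial pre-activations is from~\cite{Du}. The path-length argument in Lemma~\ref{lem:stab} is from~\cite{OS19}, and the use of entrywise powers in Proposition~\ref{prop:kernel}(a) follows~\cite{OS20}. The selection of a good scale in Lemma~\ref{lem:avg} is the standard device of quantitative differentiation~\cite{Dor}.

\section{Proof sketch}

At initialization, all $k$ units at a given pixel are inactive with probability $2^{-k}$. If $k$ and $w$ are fixed and $n$ is large, the Jacobian of the generator therefore has zero rows. Its distance in operator norm from any $J$ with $JJ^T=\Sigma$ is then at least $\sigma_n$, and the closeness on which~\cite{HS} rests is false. All we can establish is that the fraction $p_i$ of units that ever switch at pixel $i$ is small \emph{on average} over the pixels.

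\subsection{Convergence in the presence of bad pixels}

Call a pixel bad if $p_i$ is not small. We discard, in every channel, all directions of the weights that influence a bad pixel. This removes the dependence on the unknown activations at those pixels, and it lowers the trace of the kernel matrix by at most their number. Three quarters of the eigenvalues therefore stay large. Since $m\le n/2$, a Gaussian $A$ sees a well-conditioned matrix, with enough probability for a union bound over all bad sets (Lemma~\ref{lem:sv}).

At a bad pixel the units may cross their kinks back and forth, so we cannot show that a single step decreases the loss. We show instead that a block of steps acts like one step with a positive semidefinite kernel matrix, built from time-averaged activations (Lemma~\ref{lem:avg}).

\subsection{Closeness to the linear problem}

We compare the iterates with the gradient flow of the linear problem. The deviation of the kernel matrix from $\Sigma$ then acts only on the back-projected residual of the linear flow. This vector is spread over the pixels if $x^*$ is (Lemma~\ref{lem:flat}). The bad pixels hence contribute little, and this is the only place where $\mu$ enters.

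\appendix

\section{Proofs of Propositions~\ref{prop:kernel} and~\ref{prop:lin}}\label{app:props}

We write $\circ$ for the entrywise product, $|\cdot|$ for the entrywise absolute value, $\norm\cdot$ for the operator norm, and $\norm X_{L^q}=(\E|X|^q)^{1/q}$. The following standard facts are used throughout the appendix, with $q\ge2$.

\begin{enumerate}
\item[(F1)] Let $\Omega$ be a standard Gaussian $a\times b$ matrix and $D$ a fixed matrix. Each of the bounds $\sigma_{\min}(\Omega)\ge\sqrt a-\sqrt b-t$ (for $a\ge b$) and $\norm{\Omega D}\le\norm D_F+(\sqrt a+t)\norm D$ holds with probability at least $1-e^{-t^2/2}$. See \cite[Sec.~5.3.1]{Ver} and \cite[Props.~10.1 and 10.3]{HMT}.
\item[(F2)] A locally Lipschitz function $F$ of a standard Gaussian vector obeys $\norm{F-\E F}_{L^q}\lesssim\sqrt q\,\norm{\,\norm{\nabla F}_2}_{L^q}$~\cite{Pis}.
\item[(F3)] An average of $k$ iid variables in $[0,1]$ deviates from its mean by $O(\sqrt{q/k})$ in $L^q$, by Hoeffding's inequality. The same bound holds for the uniform distance between the empirical distribution function of $k$ iid samples and the true one~\cite{Mas}.
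\item[(F4)] With probability at least $1-e^{-q}$ we have $|X|\le e\norm X_{L^q}$. For a random vector, $\norm{\,\norm X_2}_{L^q}^2\le\sum_i\norm{X_i}_{L^q}^2$. These are the inequalities of Markov and Minkowski.
\end{enumerate}

\paragraph{Proof of Proposition~\ref{prop:kernel}(a):}
Let $R=UU^T/\norm u_2^2$. We have
\[
\varphi(z)=\frac z4+\frac{z\arcsin z}{2\pi}=\frac z4+\sum_{j\ge1}a_jz^{2j},\qquad a_j\asymp j^{-3/2}.
\]
All entrywise powers $R^{\circ j}$ are positive semidefinite by Schur's product theorem. In particular $\Sigma\succeq UU^T/4$.

An off-diagonal entry of $UU^T$ is the inner product of $u$ with a non-trivial shift of $u$. Since $2w\le L$, the shift splits the supporting cube into chains of length at most $w$. On such a chain $|\sum_af_af_{a+1}|\le\cos(\frac\pi{w+1})\sum_af_a^2$, by the formula for the eigenvalues of a path. Hence $|R_{ii'}|\le\cos(\frac\pi{w+1})\le e^{-1/w^2}$ for $i\ne i'$. Each row of $R$ has at most $(2w)^d$ non-zero entries, so Gershgorin's theorem gives $R^{\circ2j}\succeq I/2$ for $j\ge j_0=\lceil w^2\log(2(2w)^d)\rceil$. Summing over these $j$ yields $\sigma_n^2\gtrsim\norm u_2^2/\sqrt{j_0}$. The claim follows from $\norm u_1^2\le w^d\norm u_2^2$.

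\paragraph{Proof of Proposition~\ref{prop:kernel}(b):}
Normalize $\norm u_1=1$, and let $\tau_f\ge0$ be the eigenvalue of $\Sigma$ at frequency $f\in(-n/2,n/2]$. For $|f|\le B$ we have $\sum_ju_j\cos(2\pi fj/n)\ge\cos(\pi/4)$. Together with $\Sigma\succeq UU^T/4$ this gives $\tau_f\ge1/8$, and so $\norm x_{\Sigma^{-1}}^2\le8\norm x_2^2$.

Let $\theta_j$ be the angle between $u$ and its shift $u_{\cdot+j}$. By~\eqref{eq:Sigma}, for $j\ge1$,
\[
\frac1n\sum_f\tau_f\Big(1-\cos\frac{2\pi fj}n\Big)=\Sigma_{00}-\Sigma_{0j}\lesssim\norm u_2^2\theta_j\lesssim j\norm u_2\norm{u-u_{\cdot+1}}_2\lesssim\frac j{w^2}.
\]
Average this over $j=1,\dots,l$, where $l=\lceil4n/m\rceil$. For $|f|\ge m/4$ the average of the cosines is at most $n/(2l|f|)\le1/2$. There are at most $2m/3$ other frequencies. Therefore $m\lambda_m\le\sum_{|f|\ge m/4}\tau_f\lesssim n^2/(mw^2)$, as required.

\paragraph{Proof of Proposition~\ref{prop:lin}:}
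The error $e=x^*-\hat x$ is the projection of $x^*$ onto $\ker A$ in the inner product given by $\Sigma^{-1}$. Thus $Ae=0$ and $\norm e_{\Sigma^{-1}}\le\norm{x^*}_{\Sigma^{-1}}$. Let $l=\lfloor5m/6\rfloor$, and let $P$ project onto the span of $\psi_{l+1},\dots,\psi_n$. At least $m/6$ indices lie in $(2m/3,l+1]$, so $\sigma_{l+1}^2\le6\lambda_m$ and $\norm{Pe}_2^2\le6\lambda_m\norm e_{\Sigma^{-1}}^2$. By (F1), with probability at least $1-2e^{-cm}$,
\[
\tfrac1{20}\norm{(I-P)e}_2\le\norm{A(I-P)e}_2=\norm{APe}_2\le\norm{AP\Sigma^{1/2}}\norm e_{\Sigma^{-1}}\le(\sqrt{\lambda_m}+2\sigma_{l+1})\norm e_{\Sigma^{-1}} .
\]
Adding the two parts proves the proposition.

\section{Proof of Theorem~\ref{thm:main}}

Take $\xi=\kappa^{-1/2}$. Then $q\asymp\log(\kappa/\delta)$, and~\eqref{eq:width} implies $k\ge\bar\mu k_0$. Theorem~\ref{thm:track} and Proposition~\ref{prop:lin} give
\[
\norm{G(\mC_\infty)-x^*}_2^2\lesssim\norm{x^*}_2^2/\kappa+\norm{x^*}_{\Sigma^{-1}}^2\lambda_m .
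\]
The sum defining $\lambda_m$ has at least $m$ terms, so $\lambda_m\ge\sigma_n^2$. Also $\sigma_1\le\norm u_1$. Hence the second term is at least $\norm{x^*}_2^2\sigma_n^2/\sigma_1^2\ge\norm{x^*}_2^2/\kappa$, and it absorbs the first.

\section{The dynamics of gradient descent with switching activations}

\paragraph{Normalization:}
Replace $A$, $u$, $x^*$, $\mC$ and $\eta$ by
\[
\sqrt{m/n}\,A,\qquad u/\norm u_1,\qquad x^*/\norm{x^*}_2,\qquad \norm u_1\mC/\norm{x^*}_2,\qquad \eta\norm u_1^2n/m .
\]
This maps gradient descent iterates to gradient descent iterates. From now on $A$ has $\mathcal N(0,1/n)$ entries, $y=Ax^*$, $\norm u_1=\norm{x^*}_2=1$, $\norm U\le1$, and $\kappa^{-1}I\preceq\Sigma\preceq I$. The matrix $Q=|UU^T|$ is symmetric with row sums at most one, so it is a contraction in every $\ell_p$ norm.

For $\Gamma\in[0,1]^{n\times k}$ with columns $\gamma_\ell$, define
\[
J(\Gamma)\mC=\sum_\ell v_\ell\,\gamma_\ell\circ Uc_\ell,\qquad
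K(\Gamma)=J(\Gamma)J(\Gamma)^T=\frac1k\sum_\ell\diag(\gamma_\ell)UU^T\diag(\gamma_\ell),
\]
where $c_\ell$ are the columns of $\mC$. The map $J(\Gamma)$ is linear in $\Gamma$. Both $J(\Gamma)$ and $G$ are $1$-Lipschitz from the Frobenius norm to the Euclidean norm. With the pre-activations $h(t)=U\mC_t$, the activation pattern $\Gamma_t=\one\{h(t)>0\}$, and the residual $r_t=y-AG(\mC_t)$, the update reads
\begin{equation}\label{eq:gd}
\mC_{t+1}=\mC_t+\eta J(\Gamma_t)^TA^Tr_t .
\end{equation}

The two lemmas of this section are deterministic.

\begin{lemma}[Averaging over a block of steps]\label{lem:avg}
For every $\epsilon\in(0,1/8]$ there is an integer $N\le\exp(C\epsilon^{-2}\log(1/\epsilon))$ with the following property. Suppose $\norm A\le2$ and $s:=\eta N\le c\epsilon$. From any starting point, the iterates~\eqref{eq:gd} obey $\norm{r_t}_2\le2\norm{r_0}_2$ for $t\le N$, and
\[
G(\mC_N)-G(\mC_0)=s(\bar KA^Tr_0+e),\qquad\norm e_2\le\epsilon\norm{r_0}_2 .
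\]
Here $\bar K$ is a convex combination of matrices $K(\Gamma)$, each $\Gamma$ being an average of some of $\Gamma_0,\dots,\Gamma_{N-1}$.
\end{lemma}

\begin{proof}
Let $M=\lceil C\epsilon^{-2}\rceil$ and $N=M^M$. From $\norm{r_{t+1}-r_t}_2\le4\eta\norm{r_t}_2$ we get $\norm{r_t}_2\le2\norm{r_0}_2$ and $\norm{r_t-r_0}_2\le8s\norm{r_0}_2$ for $t\le N$.

\emph{Choice of a scale.} Let $\Delta_t=h(t+1)-h(t)$. For $0\le j\le M$, let $\mathcal D_j$ be the partition of $\{0,\dots,N-1\}$ into intervals of length $M^j$. Write $\Delta_I$ and $\Gamma_I$ for the averages of $\Delta_t$ and $\Gamma_t$ over an interval $I$, and set $\mathcal E_j=\sum_{I\in\mathcal D_j}|I|\,\norm{\Delta_I}_F^2$. Then $\mathcal E_0\le16N\eta^2\norm{r_0}_2^2$, and
\[
\mathcal E_{j-1}-\mathcal E_j=\sum_{I\in\mathcal D_j}\ \sum_{I'\in\mathcal D_{j-1},\,I'\subset I}|I'|\,\norm{\Delta_{I'}-\Delta_I}_F^2\ge0 .
\]
We can therefore fix $j\ge1$ with $\mathcal E_{j-1}-\mathcal E_j\le\mathcal E_0/M$.

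\emph{One unit on one interval.} Fix $I=\{a,\dots,b-1\}\in\mathcal D_j$ and one entry $(i,\ell)$, which we suppress in the notation. Let $l(t)=h(a)+(t-a)\Delta_I$ be the chord, and let $\beta=\max_{t\in I}|h(t)-l(t)|$. Consider
\[
e_I:=h(b)_+-h(a)_+-\Gamma_I\big(h(b)-h(a)\big)=\sum_{t\in I}\Big[l(t+1)_+-l(t)_+-\Delta_I\one\{h(t)>0\}\Big].
\]
Each summand has modulus at most $|\Delta_I|$ and vanishes if $|l(t)|>\beta+|\Delta_I|$. If $\Delta_I\neq0$, this leaves at most $2\beta/|\Delta_I|+3$ summands. In all cases, $|e_I|\le2\beta+3|\Delta_I|$.

Put $V_I=\sum_{I'\subset I}|I'|(\Delta_{I'}-\Delta_I)^2$, with $I'\in\mathcal D_{j-1}$, and $W_I=\sum_{t\in I}\Delta_t^2$. Split the sum $h(t)-l(t)=\sum_{a\le t'<t}(\Delta_{t'}-\Delta_I)$ into complete intervals $I'$ and a remainder of at most $|I|/M$ terms. The Cauchy--Schwarz inequality gives $\beta\le\sqrt{|I|V_I}+\sqrt{|I|W_I/M}$. Also $\Delta_I^2\le W_I/|I|\le|I|W_I/M$. Hence
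\[
e_I^2\lesssim|I|\,(V_I+W_I/M).
\]

\emph{Summation.} By the definition of $e_I$,
\[
G(\mC_N)-G(\mC_0)=\sum_{I\in\mathcal D_j}J(\Gamma_I)(\mC_b-\mC_a)+E,\qquad E_i=\sum_\ell v_\ell\sum_Ie_I^{i\ell}.
\]
Since $\norm v_2=1$ and $\sum_I|I|=N$, two applications of Cauchy--Schwarz yield
\[
\norm E_2^2\le N\sum_{i,\ell,I}\frac{(e_I^{i\ell})^2}{|I|}\lesssim N\Big(\mathcal E_{j-1}-\mathcal E_j+\frac{\mathcal E_0}M\Big)\lesssim\frac{s^2\norm{r_0}_2^2}M .
\]
By~\eqref{eq:gd} and the linearity of $J$, the increment $\mC_b-\mC_a$ differs from $\eta|I|J(\Gamma_I)^TA^Tr_0$ by at most $16\eta|I|s\norm{r_0}_2$ in Frobenius norm. The claim thus holds with $\bar K=\sum_I\frac{|I|}NK(\Gamma_I)$ and $\norm e_2\lesssim(M^{-1/2}+s)\norm{r_0}_2$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Suppose $\norm A\le2$, $s\le1/4$, $0\preceq K_j\preceq I$, and $AK_jA^T\succeq\alpha^2I$ for all $j$. If $X_{j+1}=(I-sK_jA^TA)X_j+sf_j$, then
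\[
\sup_j\norm{X_j}_2\le(1+4/\alpha)\Big(\norm{X_0}_2+s\sum_j\norm{f_j}_2\Big).
\]
\end{lemma}

\begin{proof}
By superposition it suffices to treat $f_j=0$. Let $Y_j=AX_j$ and $\chi_j^2=Y_j^TAK_jA^TY_j\ge\alpha^2\norm{Y_j}_2^2$. Since $sAK_jA^T\preceq I$, we have $\norm{Y_{j+1}}_2^2\le\norm{Y_j}_2^2-s\chi_j^2$. It follows that $\norm{Y_j}_2-\norm{Y_{j+1}}_2\ge s\alpha\chi_j/2$. On the other hand, $K_j\preceq I$ gives $\norm{X_{j+1}-X_j}_2\le s\chi_j$. The total length of the path $(X_j)$ is therefore at most $2\norm{Y_0}_2/\alpha\le4\norm{X_0}_2/\alpha$.
\end{proof}

\section{Proofs for narrow generators (proof of Theorem~\ref{thm:track})}

We keep the normalization of the previous section and set
\[
\alpha=\frac1{20\sqrt\kappa},\qquad\epsilon=\frac{\xi}{1600\,\kappa^{3/2}}\le\frac{\alpha^2}4,\qquad\rho=\xi(\kappa q)^{-(3+d)/2},\qquad T=\frac{2q}{\alpha^2}.
\]
Let $N$ be given by Lemma~\ref{lem:avg}. Since $\log(1/\epsilon)\lesssim q$, condition~\eqref{eq:params} ensures $s=\eta N\le c\epsilon$. Constants hidden in $\lesssim$ do not depend on $C_0$. In this section and the next we apply the tail bound in (F4) fewer than twenty times, each time with failure probability $e^{-q}\le\delta/50$.

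\paragraph{Bounds at initialization:}
We can write $h(0)=\nu\bar h$, where $\bar h$ is independent of $A$, has iid columns, and has standard normal entries. By (F1) and~\eqref{eq:params}, with probability at least $1-Ce^{-cm}$,
\begin{equation}\label{eq:A}
\norm A\le2,\qquad\tfrac12\le\sqrt{n/m}\,\norm y_2\le2,\qquad\nu\asymp\xi/\sqrt{n\kappa q}.
\end{equation}
Let $\widehat\Sigma=K(\Gamma_0)$. It is independent of $A$ and has mean $\Sigma$. Its entry $(i,i')$ is $(UU^T)_{ii'}$ times an average of $k$ iid Bernoulli variables, so (F3) gives
\begin{equation}\label{eq:entry}
\norm{(\widehat\Sigma-\Sigma)_{ii'}}_{L^q}\lesssim Q_{ii'}\sqrt{q/k}.
\end{equation}
Let $\zeta_i$ be the uniform distance between the empirical distribution function of $|\bar h_{i1}|,\dots,|\bar h_{ik}|$ and the true one. The latter is at most $a$ at the point $a$. Hence
\begin{equation}\label{eq:cdf}
\tfrac1k\#\{\ell:|h_{i\ell}(0)|\le a\}\le a/\nu+\zeta_i\qquad\text{for all }a\ge0 .
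\end{equation}
Finally, $G(\mC_0)_i/\nu=\sum_\ell v_\ell(\bar h_{i\ell})_+$ is a centered $1$-Lipschitz function of a standard Gaussian vector. By (F2)--(F4) we may therefore assume that
\begin{equation}\label{eq:init}
\norm{G(\mC_0)}_2\lesssim\nu\sqrt{nq}\lesssim\frac\xi{\sqrt\kappa},\qquad
\norm\zeta_2^2\lesssim\frac{nq}k,\qquad
\norm{\widehat\Sigma-\Sigma}_F^2\le\frac{Cnq}k\le\frac n{128\kappa^2}.
\end{equation}

\paragraph{Smallest singular value after switching:}
For $p\in[0,1]^n$, call $\Gamma\in[0,1]^{n\times k}$ \emph{$p$-close} if, for every $i$, its $i$th row differs from that of $\Gamma_0$ in at most $p_ik$ entries.

\begin{lemma}\label{lem:sv}
There is a numerical constant $c_2>0$ such that the following holds. Fix $\Gamma_0$ with $\norm{\widehat\Sigma-\Sigma}_F^2\le n/(128\kappa^2)$. With probability at least $1-2e^{-cn}$ over $A$, we have $A\Sigma A^T\succeq\alpha^2I$, and
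\[
AK(\Gamma)A^T\succeq\alpha^2I
\]
simultaneously for all $p$ with $\norm p_2^2\le c_2n/\kappa^3$ and all $p$-close $\Gamma$.
\end{lemma}

\begin{proof}
Choose $c_1\le1/32$ so small that there are at most $e^{n/1600}$ sets of at most $c_1n$ pixels. For a set $S$ with $|S|\le c_1n/\kappa$, let $\Pi_S$ project onto the orthogonal complement of the rows of $U$ indexed by $S$. With $\gamma^0_\ell$ the columns of $\Gamma_0$, define
\[
\Sigma_S=\frac1k\sum_\ell\diag(\gamma_\ell^0)U\Pi_SU^T\diag(\gamma_\ell^0).
\]
The matrix $\widehat\Sigma-\Sigma_S$ is positive semidefinite, with trace at most $\operatorname{rank}(I-\Pi_S)\le|S|$. So at most $4\kappa|S|\le n/8$ of its eigenvalues exceed $1/(4\kappa)$. By assumption, at most $n/8$ eigenvalues of $\Sigma-\widehat\Sigma$ exceed $1/(4\kappa)$. Since $\Sigma\succeq I/\kappa$, the Courant--Fischer theorem gives $\Sigma_S\succeq P_S/(2\kappa)$ for a spectral projector $P_S$ of $\Sigma_S$ of rank at least $3n/4$. This projector does not depend on $A$.

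Apply (F1) with $t=\sqrt n/20$, and note that $\sqrt{3/4}-\sqrt{1/2}-1/20\ge1/10$. By a union bound, with probability at least $1-e^{-n/1600}$,
\begin{equation}\label{eq:union}
\norm{P_SA^Tr}_2\ge\norm r_2/10\qquad\text{for all such $S$ and all }r\in\R^m .
\end{equation}
Assume this and $\norm A\le2$. The case $S=\emptyset$ gives the claim for $\Sigma$.

Now let $c_2=10^{-8}c_1$, $\theta=10^{-4}/\kappa$, and $S=\{i:p_i>\theta\}$. Then $|S|\le\norm p_2^2/\theta^2\le c_1n/\kappa$. Put $g=A^Tr$. The map $\Pi_SU^T$ annihilates vectors supported on $S$, so
\begin{align*}
(g^TK(\Gamma)g)^{1/2}&\ge\Big(\frac1k\sum_\ell\norm{\Pi_SU^T(\gamma_\ell\circ g)}_2^2\Big)^{1/2}\\
&\ge(g^T\Sigma_Sg)^{1/2}-\Big(\frac1k\sum_\ell\sum_{i\notin S}(\gamma_{i\ell}-\gamma^0_{i\ell})^2g_i^2\Big)^{1/2}
\ge\Big(\frac1{10\sqrt{2\kappa}}-2\sqrt\theta\Big)\norm r_2 .
\end{align*}
The last factor in parentheses is at least $\alpha$.
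\end{proof}

\paragraph{Flatness of the linear flow:}
Let $H=A\Sigma A^T$. The gradient flow of the linear problem is given by $\tilde x(0)=0$ and $\tilde x'(\tau)=\Sigma g(\tau)$, where
\[
g(\tau)=A^T\big(y-A\tilde x(\tau)\big)=A^Te^{-\tau H}Ax^* .
\]
It converges to $\hat x$. We split $g(\tau)=\bar g(\tau)+\check g(\tau)$ with $\bar g(\tau)=\E g(\tau)$.

\begin{lemma}\label{lem:flat}
For every $\tau\ge0$ and every pixel $i$,
\[
\norm{\bar g(\tau)}_\infty\lesssim(1+\tau)^{d/2}\sqrt{\bar\mu/n},\qquad
\norm{\check g_i(\tau)\one\{\norm A\le2\}}_{L^q}\lesssim\sqrt{q(1+\tau)/n}.
\]
\end{lemma}

\begin{proof}
By (F1), $\norm{\,\norm A\,}_{L^j}\lesssim1$ for $j\le4n$.

\emph{The mean.} Let $\Phi=\E[A^Te^{-\tau H}A]$. Then $0\preceq\Phi\preceq\E[A^TA]\preceq I$, and in particular $\norm{\bar g(\tau)}_\infty\le1$.

The matrix $\E[A^TH^jA]$ is a polynomial in $\Sigma$ of degree at most $j$. To see this, expand its entry $(i,i')$ by Wick's formula. Each pairing of the $2j+2$ Gaussian factors identifies their column indices in pairs. This joins the $j$ copies of the symmetric matrix $\Sigma$ into one path from $i$ to $i'$ and some cycles. The path contributes $(\Sigma^l)_{ii'}$ with $l\le j$, while the cycles and the row indices contribute scalars.

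The entries of $\Sigma$ vanish between pixels at periodic $\ell_\infty$-distance $w$ or more. A polynomial in $\Sigma$ of degree less than $j$ therefore vanishes beyond distance $jw$. Let $R_j$ be the $\ell_2$ norm of the part of row $i$ of $\Phi$ beyond distance $jw$ from $i$. For $z\ge0$, the Taylor polynomial of $e^{-z}$ of degree $j-1$ has error at most $z^j/j!$. Hence, for $1\le j\le n$,
\[
R_j\le\frac{\tau^j\,\E\norm A^{2j+2}}{j!}\lesssim\Big(\frac{C\tau}j\Big)^j,
\]
and $R_j=0$ for $j>n$. Thus $R_j\lesssim2^{-j}$ for all $j\ge j_0$, with some $j_0\asymp1+\tau$. A ball of radius $jw$ contains at most $(3jw)^d$ pixels. By Cauchy--Schwarz, row $i$ of $\Phi$ has $\ell_1$ norm at most
\[
(3j_0w)^{d/2}+\sum_{j\ge j_0}\big(3(j+1)w\big)^{d/2}R_j\lesssim\big((1+\tau)w\big)^{d/2}.
\]
Since $\bar g(\tau)=\Phi x^*$ and $\norm{x^*}_\infty=\sqrt{\mu/n}$, the first claim follows.

\emph{The fluctuation.} If $q>n$, the claim follows from $|\check g_i|\le5$ on $\{\norm A\le2\}$. So let $q\le n$. The derivative of $A\mapsto e^{-\tau H}$ in a direction $E$ with $\norm E_F=1$ equals
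\[
-\int_0^\tau e^{-aH}(E\Sigma A^T+A\Sigma E^T)e^{-(\tau-a)H}\,da .
\]
Its norm is at most $4\sqrt\tau$, because $\norm{\Sigma A^Te^{-aH}}^2\le\norm{He^{-2aH}}\le1/a$. The gradient of $g_i(\tau)$ with respect to $A$ thus has Frobenius norm at most $2\norm A+4\sqrt\tau\norm A^2$. The entries of $A$ have variance $1/n$, so (F2) gives the second claim.
\end{proof}

We now prove Theorem~\ref{thm:track} in three steps, assuming~\eqref{eq:A}, \eqref{eq:init} and the conclusion of Lemma~\ref{lem:sv}. Let $x_j=G(\mC_{jN})$. Applying Lemma~\ref{lem:avg} to each block of $N$ steps gives
\begin{equation}\label{eq:block}
x_{j+1}=x_j+s(K_jA^Tr_{jN}+e_j),\qquad\norm{e_j}_2\le\epsilon\norm{r_{jN}}_2,\qquad0\preceq K_j\preceq I .
\end{equation}

\paragraph{Step I: Few units switch, and the residual decays geometrically.}
We show by induction on $j$ that
\begin{equation}\label{eq:decay}
AK_jA^T\succeq\alpha^2I\qquad\text{and}\qquad\norm{r_{(j+1)N}}_2\le(1-s\alpha^2/2)\norm{r_{jN}}_2 .
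\end{equation}
Suppose this holds for all earlier blocks. Within any block the residual at most doubles, and $\norm{r_0}_2\lesssim1$. Therefore
\begin{equation}\label{eq:z}
\eta\sum_{t<(j+1)N}\norm{r_t}_2\le\frac{4\norm{r_0}_2}{\alpha^2}\lesssim\kappa,\qquad\text{and}\qquad
z:=\eta\sum_{t<(j+1)N}Q\,|A^Tr_t|\quad\text{obeys}\quad\norm z_2\lesssim\kappa .
\end{equation}
By~\eqref{eq:gd}, the $\ell$th column of $h$ moves by $\eta v_\ell UU^T(\gamma_\ell(t)\circ A^Tr_t)$ in step $t$. Hence $|h_{i\ell}(t)-h_{i\ell}(0)|\le z_i/\sqrt k$ for all $\ell$ and all $t\le(j+1)N$.

Call the unit $(i,\ell)$ \emph{unstable} if $|h_{i\ell}(0)|\le z_i/\sqrt k$, and let $p_i$ be the fraction of unstable units at pixel $i$. All other units keep their activation. Thus every $\Gamma_t$ up to this time, and every average of these patterns, is $p$-close. By~\eqref{eq:A}, \eqref{eq:cdf} and~\eqref{eq:init},
\begin{equation}\label{eq:p}
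\frac{\norm p_2}{\sqrt n}\le\frac{\norm z_2}{\nu\sqrt{nk}}+\frac{\norm\zeta_2}{\sqrt n}\lesssim\frac{\kappa^{3/2}\sqrt q}{\xi\sqrt k}=\frac\rho{\sqrt{C_0}}\sqrt{\frac{k_0}k}.
\end{equation}
For $C_0$ large this gives $\norm p_2\le\rho\sqrt{nk_0/k}$ and, since $\rho\le\kappa^{-2}$, also $\norm p_2^2\le c_2n/\kappa^3$. Lemma~\ref{lem:sv} now yields the first part of~\eqref{eq:decay}. The second part follows from
\[
r_{(j+1)N}=(I-sAK_jA^T)r_{jN}-sAe_j
\]
and $2\epsilon\le\alpha^2/2$. This completes the induction.

In particular $\sum_t\norm{\mC_{t+1}-\mC_t}_F\le2\eta\sum_t\norm{r_t}_2<\infty$, and the weights converge geometrically to a point with zero loss. From now on, $z$ and $p$ are defined with the sum over all $t\ge0$. The bounds~\eqref{eq:z} and~\eqref{eq:p} remain valid.

\paragraph{Step II: The kernel error is small along the linear flow.}
Write $g_j=g(js)$, and similarly $\bar g_j$ and $\check g_j$. We claim that
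\begin{equation}\label{eq:force}
s\sum_{j\ge0}\norm{(K_j-\Sigma)g_j}_2\lesssim\frac\xi{\sqrt\kappa}\Big(1+\sqrt{\bar\mu k_0/k}\Big).
\end{equation}
Since $\norm{g(\tau)}_2\le4e^{-\alpha^2\tau}$ and $\norm{K_j-\Sigma}\le1$, the terms with $js>T$ contribute $O(\kappa e^{-2q})=O(\xi/\sqrt\kappa)$. For the other terms we use $T\asymp\kappa q$ and the decomposition
\[
(K_j-\Sigma)g_j=(\widehat\Sigma-\Sigma)g_j+(K_j-\widehat\Sigma)\bar g_j+(K_j-\widehat\Sigma)\check g_j .
\]

For the first part, condition on $A$. By~\eqref{eq:entry}, the $i$th coordinate of $(\widehat\Sigma-\Sigma)g_j$ has $L^q$ norm at most $C\sqrt{q/k}\,(Q|g_j|)_i$. Applying (F4) to the whole sum, we may assume that
\[
s\sum_{js\le T}\norm{(\widehat\Sigma-\Sigma)g_j}_2\lesssim T\sqrt{q/k}\lesssim\xi/\sqrt\kappa .
\]

For the other two parts, note that a $p$-close $\Gamma$ obeys $|K(\Gamma)_{ii'}-\widehat\Sigma_{ii'}|\le Q_{ii'}(p_i+p_{i'})$. The same bound holds for the convex combination $K_j$. Hence, for every vector $g$,
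\begin{equation}\label{eq:dom}
|(K_j-\widehat\Sigma)g|\le p\circ Q|g|+Q(p\circ|g|)\qquad\text{entrywise}.
\end{equation}
This gives $\norm{(K_j-\widehat\Sigma)\bar g_j}_2\le2\norm p_2\norm{\bar g_j}_\infty$. By~\eqref{eq:p} and Lemma~\ref{lem:flat},
\[
s\sum_{js\le T}\norm{(K_j-\widehat\Sigma)\bar g_j}_2\lesssim T^{1+d/2}\rho\sqrt{\bar\mu k_0/k}\lesssim\frac\xi{\sqrt\kappa}\sqrt{\bar\mu k_0/k}.
\]

For the last part, define $q'$ by $1/q'=1/2-1/q$. H\"older's inequality and~\eqref{eq:dom} give $\norm{(K_j-\widehat\Sigma)\check g_j}_2\le2\norm p_{q'}\norm{\check g_j}_q$. Since $0\le p_i\le1$ and $\log(1/\rho)\lesssim q$,
\[
\norm p_{q'}\le\norm p_2^{2/q'}\le(\rho^2n)^{1/2-1/q}\lesssim\rho\,n^{1/2-1/q}.
\]
By Lemma~\ref{lem:flat}, the random variable $s\sum_{js\le T}\norm{\check g_j}_q\one\{\norm A\le2\}$ has $L^q$ norm at most $CTn^{1/q}\sqrt{qT/n}$. By (F4) we may thus assume that
\[
s\sum_{js\le T}\norm{(K_j-\widehat\Sigma)\check g_j}_2\lesssim\rho\,T^{3/2}\sqrt q\lesssim\xi/\sqrt\kappa .
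\]
No independence between $p$ and $\check g_j$ was used. This proves~\eqref{eq:force}.

\paragraph{Step III: The limit is close to $\hat x$.}
Since $\norm{g'(\tau)}_2\le16e^{-\alpha^2\tau}$, the linear flow satisfies
\[
\tilde x((j+1)s)=\tilde x(js)+s(\Sigma g_j+\tilde e_j),\qquad\norm{\tilde e_j}_2\le16se^{-\alpha^2js}.
\]
Let $X_j=x_j-\tilde x(js)$. Then $A^Tr_{jN}=g_j-A^TAX_j$, and subtracting the last display from~\eqref{eq:block} gives
\[
X_{j+1}=(I-sK_jA^TA)X_j+s\big[(K_j-\Sigma)g_j+e_j-\tilde e_j\big].
\]
By~\eqref{eq:init} we have $\norm{X_0}_2\lesssim\xi/\sqrt\kappa$. By~\eqref{eq:decay}, $s\sum_j(\norm{e_j}_2+\norm{\tilde e_j}_2)\lesssim(\epsilon+s)\kappa\lesssim\xi/\sqrt\kappa$. Lemma~\ref{lem:stab}, together with~\eqref{eq:force} and $1/\alpha\asymp\sqrt\kappa$, gives
\[
\sup_j\norm{X_j}_2\lesssim\xi\Big(1+\sqrt{\bar\mu k_0/k}\Big).
\]
Letting $j\to\infty$ proves~\eqref{eq:track}.

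\paragraph{Concluding the proof of Theorem~\ref{thm:track}:}
It remains to treat $k\ge nk_0$ with a normalized step size $\eta\le\epsilon$. We repeat the argument with $N=1$ and $s=\eta$, and verify~\eqref{eq:block} inside the induction of Step I instead of using Lemma~\ref{lem:avg}. By~\eqref{eq:p}, $\norm p_\infty\le\norm p_2\le\epsilon/2$ if $C_0$ is large. We have $G(\mC_{j+1})-G(\mC_j)=J(\Gamma')(\mC_{j+1}-\mC_j)$, where $\Gamma'\in[0,1]^{n\times k}$ consists of difference quotients of the ReLU and agrees with $\Gamma_j$ outside the unstable units. Take $K_j=K(\Gamma_j)$ and $e_j=(J(\Gamma')-J(\Gamma_j))J(\Gamma_j)^TA^Tr_j$. Then $|e_j|\le p\circ Q|A^Tr_j|$, so $\norm{e_j}_2\le\epsilon\norm{r_j}_2$. This is~\eqref{eq:block}, and the rest of the proof is unchanged.

\section{Proof of Theorem~\ref{thm:lower}}

Here $\Sigma=I/2$, $\kappa=2$, $Q=I$, and $\hat x$ is the orthogonal projection of $x^*$ onto the range of $A^T$. We work on the events of the previous section. Let $\Omega$ be the support of $x^*$, and put
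\[
x_\infty=G(\mC_\infty),\qquad D=\norm{x_\infty-\hat x}_2,\qquad Z=\eta\sum_{t\ge0}A^Tr_t .
\]
Then $|Z|\le z$ entrywise and $\norm z_2\lesssim1$. We show that $x_\infty\approx Z/2$ at most pixels, whereas on $\Omega$ the output is at most about $|Z|/3$. This is incompatible with $x_\infty\approx\hat x$.

Let $a_i^\pm=\frac1k\#\{\ell:\pm v_\ell>0,\ h_{i\ell}(0)>0\}$, which has mean $1/4$, and let $a_i=a_i^++a_i^-$. We have $q/k\le\xi^2$ and $k|\Omega|\le n$. By (F3) and (F4) we may therefore assume that
\begin{equation}\label{eq:low}
\sum_i(a_i-\tfrac12)^2\lesssim\xi^2n,\qquad
\sum_{i\in\Omega}(a_i^\pm-\tfrac14)^2\lesssim\xi^2|\Omega|,\qquad
\sum_{i\in\Omega}\sum_\ell h_{i\ell}(0)^2\lesssim\nu^2qk|\Omega|\lesssim\xi^2 .
\end{equation}

\paragraph{Most pixels:}
A unit that is not unstable changes the output at pixel $i$ by exactly $Z_i/k$ if it is active, and by $0$ otherwise. An unstable unit changes it by at most $z_i/k$. Hence
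\[
|x_{\infty,i}-G(\mC_0)_i-a_iZ_i|\le2p_iz_i .
\]
Let $S=\{i:p_i+|a_i-1/2|>\sqrt\xi\}$. By~\eqref{eq:p} and~\eqref{eq:low}, $|S|\lesssim\xi n$, so $|S|\le c_1n$ if $c_0$ is small. Using~\eqref{eq:init} we obtain $\norm{(x_\infty-Z/2)_{S^c}}_2\lesssim\sqrt\xi$.

The union bound that gave~\eqref{eq:union} applies equally to the coordinate projections onto the complements of all sets of at most $c_1n$ pixels. So, with probability at least $1-e^{-n/1600}$, every $g$ in the range of $A^T$ obeys $\norm g_2\le20\norm{g_{S^c}}_2$. Both $Z$ and $\hat x$ lie in that range, and therefore
\begin{equation}\label{eq:Z}
\norm{Z/2-\hat x}_2\lesssim D+\sqrt\xi .
\end{equation}

\paragraph{The support:}
Since $U=I$, a unit whose pre-activation is non-positive at some time never moves again. If $h_{i\ell}(\infty)>0$, the unit has thus been active throughout, and $h_{i\ell}(\infty)=h_{i\ell}(0)+v_\ell Z_i$. The output at pixel $i$ is a difference of two non-negative sums over such units, so
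\[
|x_{\infty,i}|\le\max(a_i^+,a_i^-)\,|Z_i|+\Big(\sum_\ell h_{i\ell}(0)^2\Big)^{1/2}.
\]
Let $\Omega'=\{i\in\Omega:\max(a_i^+,a_i^-)\le1/3\}$. By~\eqref{eq:low} and~\eqref{eq:Z},
\[
\norm{\hat x_{\Omega'}}_2\le D+\tfrac13\norm{Z_{\Omega'}}_2+C\xi\le\tfrac23\norm{\hat x_{\Omega'}}_2+C(D+\sqrt\xi),
\]
that is, $\norm{\hat x_{\Omega'}}_2\lesssim D+\sqrt\xi$.

On the other hand, \eqref{eq:A} and $m=n/2$ give $\langle\hat x,x^*\rangle=\norm{\hat x}_2^2\ge\norm y_2^2/4\ge1/32$. By~\eqref{eq:low}, $|\Omega\setminus\Omega'|\lesssim\xi^2|\Omega|$, so $\norm{x^*_{\Omega\setminus\Omega'}}_2\lesssim\xi$. Hence
\[
\norm{\hat x_{\Omega'}}_2\ge\langle\hat x,x^*_{\Omega'}\rangle\ge1/32-C\xi .
\]
Combining the two bounds shows that $D+\sqrt\xi\gtrsim1$. For a sufficiently small $c_0$ and $\xi\le c_0$ this gives $D\ge c_0$, which proves the theorem.

\end{document}
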